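# Polynomial A Priori Bounds for Planar Nonhomogeneous Navier-Stokes Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The steady Navier-Stokes problem with nonhomogeneous Dirichlet data is treated in many books, among them [1], [2] and [3]. The usual approach goes back to Leray [4] and Hopf [5]. One chooses a solenoidal extension $\mathbf g$ of the boundary velocity for which the convection form satisfies $|b(\mathbf v,\mathbf g,\mathbf v)|\le\frac\nu2\|\nabla\mathbf v\|_{L^2}^2$. Badea's convergence theory for the Uzawa algorithm, [6] and [7], starts from the same condition.

This approach has two weaknesses. First, if the fluid crosses the boundary, the resulting bound on the solutions is exponential in the Reynolds number; polynomial bounds are known for tangential data [8]. Second, if some boundary component carries a net flux, the extension may not exist [9]. For plane domains of class $C^2$, Korobkov, Pileckas and Russo [10] proved existence for arbitrary fluxes by a contradiction argument, which gives no explicit estimate. Zhang [11] extended their theorem to Lipschitz domains and data of low regularity. To our knowledge, it has remained unknown whether the solutions can really be exponentially large, even in a disc.

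In this paper we prove that in the plane they cannot. For any bounded Lipschitz domain $\Omega\subset\mathbf R^2$, any $\mathbf f\in\mathbf H^{-1}(\Omega)$ and any $\mathbf g\in\mathbf H^{1/2}(\Gamma)$ of zero total flux, every weak solution satisfies
$$\|\mathbf u\|_{\mathbf H^1(\Omega)}\le C\,\mathcal D\,(1+\mathcal D/\nu)^m,\qquad \mathcal D=\|\mathbf g\|_{\mathbf H^{1/2}(\Gamma)}+\nu^{-1}\|\mathbf f\|_{\mathbf H^{-1}(\Omega)},$$
where $C$ and $m$ depend only on $\Omega$. If the flux through each boundary component vanishes, any $m>3$ is admissible. As a consequence, divergence-free Galerkin approximations exist at a resolution that is polynomial in the Reynolds number, without Hopf's condition.

The proof uses test functions built from the streamlines of the solution itself. Integration over streamlines is the idea of the Prandtl-Batchelor theory [12], and it is also central in [10]. Our weight in the energy identity is modelled on the invariant density of the averaged diffusion of Freidlin and Wentzell [13]. Such a density varies exponentially with the flux. We let the weight vary only across the streamlines on which the through-flow supplies energy, and use unique continuation to show that it then stays bounded below.

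In the next section, we introduce the notation and prove two lemmas, one on unique continuation and one on the vorticity. Section 3 contains the main theorem and its consequence for Galerkin methods.

## 2 Framework for the planar problem

Let $\Omega\subset\mathbf R^2$ be a bounded connected open set with Lipschitz boundary $\Gamma$. Given $\nu>0$, $\mathbf f\in\mathbf H^{-1}(\Omega)$ and $\mathbf g\in\mathbf H^{1/2}(\Gamma)$ with $\int_\Gamma\mathbf g\cdot\mathbf n=0$, we study the problem
$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\mathbf f,\quad \operatorname{div}\mathbf u=0\ \text{ in }\Omega,\qquad \mathbf u=\mathbf g\ \text{ on }\Gamma. \tag{1}$$

We write $\|\cdot\|_r$ for the $L^r$ norm. The constants $C,c>0$ depend only on $\Omega$ unless otherwise indicated. Let $\mathcal V$ be the space of smooth solenoidal fields with compact support in $\Omega$, and let $V$ be its closure in the norm $\|\nabla\cdot\|_2$. We set
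$$a(\mathbf u,\boldsymbol\varphi)=\int_\Omega\nabla\mathbf u:\nabla\boldsymbol\varphi,\qquad b(\mathbf w,\mathbf u,\boldsymbol\varphi)=\int_\Omega(\mathbf w\cdot\nabla)\mathbf u\cdot\boldsymbol\varphi .$$
A weak solution of (1) is a solenoidal $\mathbf u\in\mathbf H^1(\Omega)$ with trace $\mathbf g$ such that
$$\nu a(\mathbf u,\boldsymbol\varphi)+b(\mathbf u,\mathbf u,\boldsymbol\varphi)=\langle\mathbf f,\boldsymbol\varphi\rangle\quad\text{for any }\boldsymbol\varphi\in V. \tag{2}$$
We also denote by $\mathbf g$ a solenoidal extension with $\|\mathbf g\|_{\mathbf H^1(\Omega)}\le C\|\mathbf g\|_{\mathbf H^{1/2}(\Gamma)}$. Replacing $(\mathbf u,\mathbf g,\mathbf f)$ by $(\mathbf u/\nu,\mathbf g/\nu,\mathbf f/\nu^2)$, we take $\nu=1$ in all the proofs.

With $\mathbf u^\perp=(-u_2,u_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$ and $\operatorname{curl}\mathbf u=\partial_1u_2-\partial_2u_1$, we have
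$$a(\mathbf v,\boldsymbol\varphi)=\int_\Omega\operatorname{curl}\mathbf v\,\operatorname{curl}\boldsymbol\varphi,\qquad b(\mathbf u,\mathbf u,\boldsymbol\varphi)=\int_\Omega(\operatorname{curl}\mathbf u)\,\mathbf u^\perp\cdot\boldsymbol\varphi \tag{3}$$
for any $\mathbf v,\boldsymbol\varphi\in V$ and $\mathbf u\in\mathbf H^1(\Omega)$.

We call the connected components $S_1,\dots,S_J$ of $\mathbf R^2\setminus\Omega$ the *walls*. In each wall we fix a closed disc $B_i$ with center $x_i$ and radius $r_0$. A Jordan curve which encloses a wall has length at least $2\pi r_0$.

Throughout this section, $\mathbf w\in\mathcal V$ and $\|\nabla\mathbf w\|_2=1$. We write $\mathbf w=\nabla^\perp\psi$ and $\omega=\Delta\psi$, where $\psi\in C_c^\infty(\mathbf R^2)$ equals a constant $c_i$ near $S_i$. Then
$$\|\omega\|_2=\|\nabla^2\psi\|_2=1,\qquad\|\psi\|_\infty\le C,\qquad\|\nabla\psi\|_r\le C_r\quad\text{for }r<\infty .$$
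A *streamline* is a component of $\{\psi=t\}$, where $t$ is a regular value of $\psi$. It is a smooth Jordan curve in $\Omega$.

For a Borel set $E\subset\mathbf R$, put $h(t)=\int_0^t1_E$, so that $|h|\le|E|$. For $r\ge2$, integration by parts gives
$$\int_{\{\psi\in E\}}|\nabla\psi|^r=-\int h(\psi)\operatorname{div}\big(|\nabla\psi|^{r-2}\nabla\psi\big)\le C_r|E|. \tag{4}$$

We shall use cut-off functions which are constant along the flow. Fix a smooth $\eta:\mathbf R\to[0,1]$ with $\eta=0$ on $[-\frac14,\frac14]$ and $\eta=1$ outside $(-\frac12,\frac12)$. For $0<s<1$, let $Z_i(s)$ be the component of $\{|\psi-c_i|<s\}$ which contains $S_i$. Let $\zeta_s$ be the product over $i$ of the functions equal to $\eta((\psi-c_i)/s)$ in $Z_i(s)$ and to $1$ elsewhere. Then $\zeta_s\in C_c^\infty(\Omega)$, $\zeta_s=1$ outside $\bigcup_iZ_i(s)$, and
$$\mathbf w\cdot\nabla\zeta_s=0,\qquad|\nabla\zeta_s|\le\frac Cs|\nabla\psi|,\qquad|\nabla^2\zeta_s|\le\frac C{s^2}|\nabla\psi|^2+\frac Cs|\nabla^2\psi|. \tag{5}$$
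Also, $\zeta_{s/4}=1$ in a neighbourhood of the support of $\zeta_s$.

The constants in the first lemma do not depend on the shape of the streamlines.

**Lemma 1** *There exists $\kappa\in(0,1)$, depending only on $\Omega$, with the following property. Let $W$ be a domain of the Riemann sphere bounded by at most $J$ streamlines. Assume that $W$ contains a wall $S_i$, is disjoint from a wall $S_j$, and that $\|\omega\|_{L^2(W)}\le\sigma\le1$. Then there is a path in $\overline W$ from $S_i$ to $\partial W$ on which $|\psi-c_i|\le C\sigma^\kappa$.*

*Proof.* Let $\mathfrak g(x,y)$ be the Green function of $W$, with singularity $-\log|x-y|$. Comparison with the explicit Green function of the exterior of $B_j$ gives
$$0\le\mathfrak g(x,y)\le C+\log_+\frac1{|x-y|}\quad\text{for }x\in W,\ y\in(W\cap\Omega)\cup\{x_i\}. \tag{6}$$
Hence $H=\psi+\frac1{2\pi}\int_W\mathfrak g(\cdot,y)\omega(y)\,dy$ is harmonic in $W$, is constant on each boundary curve, and satisfies $|H-\psi|\le C\sigma$.

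Put $\mathfrak g_0=\mathfrak g(\cdot,x_i)$. Its gradient does not vanish on $\partial W$, by Hopf's lemma. By the argument principle, it has at most $J-1$ critical points, counted with multiplicity. Exactly $l+1\le2l$ lines of steepest descent arrive at a critical point of multiplicity $l$. Therefore, all but fewer than $2J$ of the descent lines starting at $x_i$ reach $\partial W$.

Near $x_i$, these lines are the rays of the conformal coordinate $z=\exp(-\mathfrak g_0-\mathrm i\mathfrak g_0^*)$, where $\mathfrak g_0^*$ is a harmonic conjugate. After a rotation, no exceptional ray lies in
$$\Sigma=\{0<|z|<1,\ |\arg z|<\pi/(2J)\}.$$
Continuing the inverse coordinate along the rays, we get a holomorphic map $\Phi:\Sigma\to W$ with $\mathfrak g_0(\Phi(z))=-\log|z|$. It extends continuously to the open arc $|z|=1$, which it maps into one boundary curve. By (6), $\Phi(z)\in B_i$ for $|z|<c$.

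Since $H\circ\Phi-c_i$ is constant on the arc, it extends by reflection to a harmonic function in the infinite sector $|\arg z|<\pi/(2J)$. It is bounded there by $C$, and by $C\sigma$ for $|z|<c$. The three-circles inequality, applied along a fixed finite chain of discs, gives $|H\circ\Phi-c_i|\le C\sigma^\kappa$ on $(0,1]$. The required path is $\Phi([0,1])$. $\square$

Next, we consider smooth approximate solutions. We assume that $R\ge2$, $\Lambda\ge1$, that $\mathbf G\in C^\infty(\overline\Omega)$ is solenoidal, and that $\mathbf U=\Lambda\mathbf w+\mathbf G$ satisfies
$$\begin{gathered}\|\mathbf w\|_\infty+\|\mathbf G\|_\infty+\|\mathbf G\|_{\mathbf H^1(\Omega)}\le R,\\ |\Lambda a(\mathbf w,\boldsymbol\varphi)+b(\mathbf U,\mathbf U,\boldsymbol\varphi)|\le R\|\nabla\boldsymbol\varphi\|_2\quad\text{for any }\boldsymbol\varphi\in V.\end{gathered} \tag{7}$$
We write $\varepsilon=1/\Lambda$. By (3) and the Riesz theorem, there is $\mu_0$ with $\|\mu_0\|_2\le R$ such that
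$$\int_\Omega(\omega-\varepsilon\mu_0)\operatorname{curl}\boldsymbol\varphi+\int_\Omega(\omega+\varepsilon\operatorname{curl}\mathbf G)\,\mathbf U^\perp\cdot\boldsymbol\varphi=0\quad\text{for any }\boldsymbol\varphi\in V. \tag{8}$$

The second lemma says that, for large $\Lambda$, the vorticity is almost constant on streamlines and almost obeys the maximum principle.

**Lemma 2** *There exists $C_1\ge1$, depending only on $\Omega$, with the following property. Assume (7), $0<s\le1/R$ and $\Lambda\ge s^{-C_1}$. Then there are an open set $T$ of regular values of $\psi$ and a smooth function $\bar\omega$ on $X=\psi^{-1}(T)$, constant on each streamline, such that*
$$|\psi(\mathbf R^2)\setminus T|\le Cs,\qquad\|\omega-\bar\omega\|_{L^2(X)}\le Cs. \tag{9}$$
*Moreover, if two streamlines in $X$ bound an annulus $A$ containing no wall, then, for either choice of sign,*
$$\pm\bar\omega\ge s\ \text{ on }\partial A\quad\text{implies}\quad\pm\int_A\omega\ge-s. \tag{10}$$

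*Proof.* Since $s\le1/R\le1/2$, constants and powers of $R$ can be absorbed in factors $s^{-C}$. The constant $C_1$ is chosen last.

Put $\vartheta=\omega-\varepsilon\mu_0$ and $\mu=\mu_0+\operatorname{curl}\mathbf G$. Taking $\boldsymbol\varphi=\nabla^\perp\chi$ with $\chi\in C_c^\infty(\Omega)$ in (8), we see that $\mu_0$ is smooth in $\Omega$ and
$$-\Delta\vartheta+\mathbf U\cdot\nabla\vartheta=-\operatorname{div}\big(\mu(\mathbf w+\varepsilon\mathbf G)\big). \tag{11}$$
Let $\zeta=\zeta_{s/4}$ and multiply (11) by $\zeta^2\vartheta$. By (5), the convection term reduces to $-\int\vartheta^2\zeta\,\mathbf G\cdot\nabla\zeta$, which does not contain $\Lambda$. Young's inequality then gives
$$\|\zeta\nabla\vartheta\|_2+\|\zeta\vartheta\|_{H^1}\le s^{-C}. \tag{12}$$

The right-hand side of (11) is not small, so we remove it by a corrector. Let $\tilde{\mathbf w}=\zeta\mathbf w\in\mathcal V$, and let $\xi\in H^1(\mathbf R^2)$ solve
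$$\xi-\Delta\xi+\Lambda\tilde{\mathbf w}\cdot\nabla\xi=-\operatorname{div}(\mu\tilde{\mathbf w}).$$
Then $\xi$ is smooth and $\|\xi\|_{H^1}\le CR^2$. We claim that
$$\|\xi\|_2\le\varepsilon^{1/3}s^{-C}. \tag{13}$$

We may assume $\xi\ne0$. Let $y\in H^3(\mathbf R^2)$ solve
$$y-\Delta y-\Lambda\tilde{\mathbf w}\cdot\nabla y=\xi/\|\xi\|_2 ,$$
so that $\|y\|_{H^1}\le1$. We have $\operatorname{curl}\tilde{\mathbf w}=(\zeta\vartheta+\nabla\zeta\cdot\nabla\psi)+\varepsilon\zeta\mu_0$. By (12) and the Calderón-Zygmund inequality, $\nabla\tilde{\mathbf w}=A_1+A_2$ with $\|A_1\|_4\le s^{-C}$ and $\|A_2\|_2\le C\varepsilon R$.

Put $Y=\|\Delta y\|_2$. We multiply the equation of $y$ by $-\Delta y$, integrate by parts, and use the Gagliardo-Nirenberg inequality:
$$Y^2\le Y+\Lambda\|A_1\|_4\|\nabla y\|_{8/3}^2+\Lambda\|A_2\|_2\|\nabla y\|_4^2\le CRY+\Lambda s^{-C}Y^{1/2}.$$
Thus $Y\le\Lambda^{2/3}s^{-C}$, and the equation of $y$ gives $\|\tilde{\mathbf w}\cdot\nabla y\|_2\le\varepsilon(2+Y)$. Since $\|\xi\|_2=\int\mu\,\tilde{\mathbf w}\cdot\nabla y$, we get (13).

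Now put $\theta=\vartheta-\xi$. Then $\|\theta-\omega\|_{L^2(\Omega)}\le\varepsilon^{1/3}s^{-C}$ and, near the support of $\zeta_s$,
$$-\Delta\theta+\mathbf U\cdot\nabla\theta=\xi-\operatorname{div}\big((\xi+\varepsilon\mu)\mathbf G\big). \tag{14}$$
In view of (5), (12) and (14), the function $\Theta=\zeta_s\theta$ satisfies
$$\|\Theta\|_{H^1}\le s^{-C},\qquad\|\mathbf w\cdot\nabla\Theta\|_{H^{-1}(\mathbf R^2)}\le\varepsilon s^{-C}.$$

Let $\Theta_\rho$ be its mollification at the scale $\rho=\varepsilon^{1/2}$, and let $e=\Theta-\Theta_\rho$. From $\|\mathbf w-\mathbf w(\cdot-x)\|_2\le|x|$ we get the commutator estimate
$$\|\mathbf w\cdot\nabla\Theta_\rho-(\mathbf w\cdot\nabla\Theta)_\rho\|_1\le\rho\|\nabla\Theta\|_2 .$$
We also have $\|(\mathbf w\cdot\nabla\Theta)_\rho\|_1\le\rho^{-1}\varepsilon s^{-C}$, $\|e\|_2\le\rho s^{-C}$ and $\|\nabla e\|_2\le s^{-C}$. Denoting by $\partial_\tau$ the tangential derivative, the coarea formula gives
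$$\int dt\oint_{\psi=t}\Big(|\partial_\tau\Theta_\rho|+\big|\partial_\tau(e|e|)\big|\Big)=\int\Big(|\mathbf w\cdot\nabla\Theta_\rho|+2|e|\,|\mathbf w\cdot\nabla e|\Big)\le\varepsilon^{1/2}s^{-C}.$$
For $C_1$ large, the inner integral is at most $s^2/8$ outside a set of values $t$ of measure at most $s$. For real numbers, $|\alpha-\beta|^2\le2\big|\alpha|\alpha|-\beta|\beta|\big|$. Hence $\Theta$ oscillates by less than $s$ on each streamline of the remaining levels.

Let $T$ be the set of regular values $t\in\psi(\mathbf R^2)$ such that $|t-c_i|>s$ for all $i$ and $\theta$ oscillates by less than $s$ on each component of $\{\psi=t\}$. This set is open. Let $\bar\omega$ be the mean of $\theta$ on each streamline. Then (9) follows from the above estimates and Sard's theorem.

Finally, let $A$ be as in the statement. Each $Z_i(s)$ is connected, contains $S_i$ and does not meet $\partial A$. Hence it does not meet $\overline A$, and (14) holds on $\overline A$. If $\bar\omega\ge s$ on $\partial A$, then $\theta>0$ there, so $\theta_-=\max(-\theta,0)$ belongs to $H^1_0(A)$. Testing (14) with $\theta_-$ and using (13), we get $\|\theta_-\|_{H^1(A)}\le\varepsilon^{1/3}s^{-C}$. For $C_1$ large, this gives $\int_A\omega\ge-s$. The other sign is treated in the same way. $\square$

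## 3 Polynomial bounds for arbitrary fluxes

We keep the notation $\mathcal D=\|\mathbf g\|_{\mathbf H^{1/2}(\Gamma)}+\nu^{-1}\|\mathbf f\|_{\mathbf H^{-1}(\Omega)}$.

**Theorem 1** *Let $\Omega\subset\mathbf R^2$ be a bounded Lipschitz domain, $\nu>0$, $\mathbf f\in\mathbf H^{-1}(\Omega)$ and $\mathbf g\in\mathbf H^{1/2}(\Gamma)$ with $\int_\Gamma\mathbf g\cdot\mathbf n=0$. Then,*

*a) there exist $C$ and $m$, depending only on $\Omega$, such that every weak solution of (1) satisfies*
$$\|\mathbf u\|_{\mathbf H^1(\Omega)}\le C\,\mathcal D\,(1+\mathcal D/\nu)^m, \tag{15}$$

*b) if the flux of $\mathbf g$ through each component of $\Gamma$ vanishes, then, for any $\alpha>0$, every weak solution satisfies*
$$\|\mathbf u\|_{\mathbf H^1(\Omega)}\le\frac C\nu\|\mathbf f\|_{\mathbf H^{-1}(\Omega)}+C_\alpha\|\mathbf g\|_{\mathbf H^{1/2}(\Gamma)}\Big(1+\frac1\nu\|\mathbf g\|_{\mathbf H^{1/2}(\Gamma)}\Big)^{3+\alpha}, \tag{16}$$
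*where $C_\alpha$ depends only on $\Omega$ and $\alpha$.*

*Proof.* a) In Steps 1–4 we prove that (7) implies
$$\Lambda\le R^{m_0}, \tag{17}$$
with $m_0\ge1$ depending only on $\Omega$. In Step 5 we deduce (15).

Let $q\ge2$ be an integer, to be fixed in terms of $\Omega$. The constants $C$ in Steps 1–4 do not depend on $q$. We put
$$\lambda_j=R^{-q^j}\quad(0\le j\le2^J+1),\qquad s=(\lambda_{2^J+1})^6 .$$
It suffices to show that the assumption $\Lambda\ge s^{-C_1}$ leads to a contradiction. Under this assumption, Lemma 2 applies.

*Step 1. Classification of the streamlines.* We orient the unit normal $\mathbf n$ of each streamline $\gamma\subset X$ so that the flux of $\mathbf G$ is nonnegative, and write
$$F(\gamma)=\oint_\gamma\mathbf G\cdot\mathbf n\ge0,\qquad M(\gamma)=\oint_\gamma\partial_{\mathbf n}\psi .$$
On $\gamma$ we have $\nabla\psi/|\nabla\psi|=(\operatorname{sign}M)\,\mathbf n$, and $|M|=\oint_\gamma|\nabla\psi|$. Up to sign, $F(\gamma)$ is the sum of the fluxes from the enclosed walls. Hence $F\le CR$, and a streamline with $F>0$ encloses at least one wall.

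We call two distinct streamlines with $F>0$ *parallel* if they enclose the same walls. They then bound an annulus $A$ containing no wall. The normal points into $A$ on one of them, $\gamma$, and out of $A$ on the other, $\gamma'$. We say that $\gamma'$ is *downstream* of $\gamma$. In this case,
$$M(\gamma')-M(\gamma)=\int_A\omega. \tag{18}$$

A streamline in $X$ is *driving* if
$$F>0,\qquad|\bar\omega|\ge s,\qquad\bar\omega M<0 .$$
Its *type* consists of the set of walls it encloses and the sign of $\bar\omega$. There are at most $2^J$ types. If $\gamma$ and $\gamma'$ are driving streamlines of the same type and $\gamma'$ is downstream of $\gamma$, then (10) and (18) give
$$|M(\gamma')|\le|M(\gamma)|+s. \tag{19}$$

For each type which occurs, take the supremum of $|M|$ over its streamlines. One of the $2^J+1$ intervals $(\lambda_{j+1},\lambda_j]$ contains none of these suprema. We denote it by $(\lambda,\lambda']$. Then
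$$\lambda=(\lambda')^q,\qquad\lambda'\le1/R\le1/2,\qquad\varepsilon\le s\le\lambda^6. \tag{20}$$

*Step 2. A weighted energy estimate.* Choose $\beta_0\in C_c^\infty(T;[0,1])$ equal to $1$ on a compact set $T'$ with $|\psi(\mathbf R^2)\setminus T'|\le Cs$. Choose a smooth $\beta_1:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On the streamlines in $X$ with $F>0$, we put
$$\beta=\beta_0(\psi)\;\beta_1\Big(-\frac{\bar\omega\operatorname{sign}M}{s}\Big)\;\beta_1\Big(\frac{|M|}\lambda\Big),$$
and we put $\beta=0$ elsewhere. A streamline with $\beta>0$ is called *active*. It is driving and has $|M|>\lambda$.

The field $\beta FM^{-1}\nabla\psi$ is smooth and compactly supported in $X$. Locally it has the form $h(\psi)\nabla\psi$, so it is curl-free. Hence there is $Q\in C^\infty(\mathbf R^2)$ with
$$\nabla Q=-\beta\frac FM\nabla\psi,\qquad\max Q=0 .$$
The function $Q$ is constant on each streamline and near each wall. Moreover,
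$$|\nabla Q|\le\frac{CR^2}\lambda,\qquad\oint_\gamma(\nabla Q+\mathbf G)\cdot\mathbf n=(1-\beta)F. \tag{21}$$

We take $\boldsymbol\varphi=e^Q\mathbf w\in\mathcal V$ in (8). We have $\operatorname{curl}\boldsymbol\varphi=e^Q(\omega+\nabla Q\cdot\nabla\psi)$ and $\mathbf U^\perp\cdot\mathbf w=\mathbf G\cdot\nabla\psi$. Therefore,
$$\int e^Q\omega^2+\int e^Q\omega\,(\nabla Q+\mathbf G)\cdot\nabla\psi\le\frac{C\varepsilon R^3}\lambda .$$
By (4), the part of the second integral over $\{\psi\notin T'\}$ is at most $CR^2s^{1/2}/\lambda$ in absolute value. By (9), replacing $\omega$ by $\bar\omega$ in the remaining part changes it by at most $CR^2s/\lambda$. The coarea formula, (20) and (21) now give
$$\int e^Q\omega^2+\int_{T'}\sum_{\gamma\subset\{\psi=t\}}e^Q(1-\beta)F\,\bar\omega\operatorname{sign}M\,dt\le CR\lambda. \tag{22}$$

A term of the sum can be negative only if $F>0$ and either $|\bar\omega|<2s$ or $|M|<2\lambda$. Such a streamline has length at least $2\pi r_0$, so the Cauchy-Schwarz inequality gives $(2\pi r_0)^2\le|M|\oint_\gamma|\nabla\psi|^{-1}$. In both cases we get
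$$|\bar\omega(\gamma)|\le Cs\oint_\gamma1+C\lambda\oint_\gamma\frac{|\bar\omega|}{|\nabla\psi|}.$$
Using the coarea formula again, the negative terms in (22) contribute at most
$$CR\big(s\|\nabla\psi\|_1+\lambda\|\bar\omega\|_{L^1(X)}\big)\le CR\lambda$$
in absolute value. Hence $\int e^Q\omega^2\le CR\lambda$ and, by (20),
$$\|\omega\|_{L^2(\{Q\ge-2\})}\le\sigma:=C(\lambda')^{(q-1)/2}. \tag{23}$$
For $q$ large we have $\sigma<1$. Since $\|\omega\|_2=1$, it follows that $\min Q<-2$.

*Step 3. Properties of the weight.* If $\tau$ is a regular value of $Q$, then $\{Q=\tau\}$ is a finite union of active streamlines. On each of them $\mathbf n$ points in the direction in which $Q$ decreases.

Since $\operatorname{div}\mathbf G=0$, no nonempty open set with closure in $\Omega$ can be bounded by finitely many streamlines with $F>0$ whose normals all point outward, or all inward. We use this observation in (i) and (ii).

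(i) *$Q=0$ on some wall.* Otherwise, $\{Q>\tau\}$ would be such a set for a regular value $\tau<0$ close to $0$.

(ii) *If $\gamma'$ is downstream of $\gamma$, then $Q\ge Q(\gamma')$ in the annulus $A$ between them.* Otherwise, $A\cap\{Q<\tau\}$ would be such a set for a regular value $\tau\ne Q(\gamma)$ slightly smaller than $Q(\gamma')$.

(iii) *For $q$ large, every active streamline $\gamma$ with $Q(\gamma)\ge-2$ has $|M(\gamma)|\ge\lambda'/2$.* The supremum of $|M|$ over the type of $\gamma$ exceeds $\lambda$, so it exceeds $\lambda'$. Let $\gamma^*$ be a driving streamline of this type with $|M(\gamma^*)|>\lambda'$. We may assume $\gamma^*\neq\gamma$. If $\gamma^*$ is downstream of $\gamma$, then $|M(\gamma)|\ge\lambda'-s$ by (19). Otherwise, $Q\ge-2$ between the two curves by (ii), and (18) and (23) give $|M(\gamma)|\ge\lambda'-C\sigma$.

(iv) *For $q$ large, each level set of $\psi$ contains at most $2^J$ active streamlines on which $Q\ge-2$.* Otherwise, two such streamlines $\gamma,\gamma'\subset\{\psi=t\}$ are parallel. By (ii), $Q\ge-2$ in the annulus $A$ between them. Let $H$ be harmonic in $A$, equal to $1$ on $\gamma$ and to $0$ on $\gamma'$. Green's formula for $H$ and $\psi-t$ gives
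$$|M(\gamma)|=\Big|\int_AH\omega\Big|\le C\sigma,$$
which contradicts (iii).

*Step 4. The contradiction.* Let $S_i$ be a wall on which $Q=0$, and let $\tau\in(-2,-1)$ be a regular value of $Q$. Let $W$ be the component of $\{Q>\tau\}$, in the Riemann sphere, which contains $S_i$.

Since $\min Q<-2$, the boundary of $W$ is nonempty. It consists of active streamlines, and each of these has a wall on either side. Hence every component of the complement of $W$ contains a wall, and $W$ has fewer than $J$ boundary curves. By (23) and Lemma 1, there is a path in $\overline W$ from $S_i$ to $\partial W$ on which $\psi$ stays in an interval $I$ with $|I|\le C\sigma^\kappa$.

Along this path $Q$ takes every value in $[-1,0]$. By Sard's theorem, almost every such value is taken on an active streamline with $Q\ge-2$ and with level $t\in I$.

The set $X$ is a countable union of families of streamlines, each parametrized by the level $t$. By (iii), on the streamlines just described we have
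$$\Big|\frac{dQ}{dt}\Big|\le\frac F{|M|}\le\frac{CR}{\lambda'},$$
and by (iv) there are at most $2^J$ of them for each $t$. The values of $Q$ on them therefore form a set of measure at most $2^JCR|I|/\lambda'$. Consequently,
$$1\le\frac{CR\sigma^\kappa}{\lambda'}\le C(\lambda')^{\kappa(q-1)/2-2}.$$
Since $\lambda'\le1/2$, this is false for a sufficiently large $q$ depending only on $\Omega$. This proves (17).

*Step 5. Passage to weak solutions.* We use two known facts about bounded Lipschitz domains. First, there is $r>2$ such that, for any matrix field $\mathbb F\in L^r(\Omega)$, the solution $\mathbf v\in V$ of the Stokes problem $a(\mathbf v,\boldsymbol\varphi)=\int\mathbb F:\nabla\boldsymbol\varphi$, $\boldsymbol\varphi\in V$, satisfies $\|\mathbf v\|_{W^{1,r}}\le C\|\mathbb F\|_r$ (see [14]). Second, $\mathcal V$ is dense in the space of solenoidal fields of $W_0^{1,r}(\Omega)$ (see [3], Section III.4).

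Let $\mathbf G_0$ solve the Stokes problem with data $\mathbf f$ and $\mathbf g$, so that $\|\mathbf G_0\|_{\mathbf H^1}\le C\mathcal D$. Then $\mathbf v=\mathbf u-\mathbf G_0\in V$ satisfies
$$a(\mathbf v,\boldsymbol\varphi)=-b(\mathbf u,\mathbf u,\boldsymbol\varphi)=\int_\Omega\mathbf u\otimes\mathbf u:\nabla\boldsymbol\varphi\quad\text{for any }\boldsymbol\varphi\in V. \tag{24}$$
Put $L=\|\nabla\mathbf v\|_2$ and $\delta=1/(2m_0)$. We claim that $L\le C(1+\mathcal D)^{2m_0}$, and we may assume $L\ge2+\mathcal D$.

By (24), $\|\mathbf v\|_{W^{1,r}}\le CL^2$. Interpolation with the $\mathbf H^1$ norm and the Sobolev embedding give $\|\mathbf v\|_\infty\le CL^{1+\delta}$. We choose $\Lambda\mathbf w\in\mathcal V$, with $\|\nabla\mathbf w\|_2=1$, such that $\|\Lambda\mathbf w-\mathbf v\|_{W^{1,r}}\le1/L$ and $L/2\le\Lambda\le2L$.

Next, we write
$$\mathbf G_0=\sum_i F_i\frac{x-x_i}{2\pi|x-x_i|^2}+\nabla^\perp\chi,$$
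where the sum is over the bounded walls, $F_i$ is the flux from $S_i$, and $\chi\in H^2(\mathbf R^2)$ has norm at most $C\mathcal D$. Mollifying $\chi$ at the scale $L^{-4}$, we get a smooth solenoidal field $\mathbf G$ with
$$\|\mathbf G\|_{\mathbf H^1}\le C\mathcal D,\qquad\|\mathbf G-\mathbf G_0\|_4\le C\mathcal DL^{-2},\qquad\|\mathbf G\|_\infty\le C\mathcal DL^\delta .$$
For $\mathbf U=\Lambda\mathbf w+\mathbf G$ we then have $\|\mathbf U\otimes\mathbf U-\mathbf u\otimes\mathbf u\|_2\le C$. In view of (24), condition (7) holds with $R=C(1+\mathcal D)L^\delta$. By (17), $L\le C(1+\mathcal D)^{m_0}L^{1/2}$, and the claim follows.

Finally, taking $\boldsymbol\varphi=\mathbf v$ in (24) gives $L^2=-b(\mathbf u,\mathbf G_0,\mathbf v)$. Hence $\|\mathbf u\|_{\mathbf H^1}\le C\mathcal D(1+\|\mathbf u\|_{\mathbf H^1})$. Using the claim on the right-hand side, we get (15) with $m=2m_0$.

b) In this part the constants may depend on $\alpha$. For $\mathbf v\in V$, we define $\mathcal A\mathbf v\in V'$ by
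$$\langle\mathcal A\mathbf v,\boldsymbol\varphi\rangle=a(\mathbf v,\boldsymbol\varphi)+b(\mathbf v,\mathbf v,\boldsymbol\varphi)+b(\mathbf v,\mathbf g,\boldsymbol\varphi)+b(\mathbf g,\mathbf v,\boldsymbol\varphi).$$
With $R=1+\|\mathbf g\|_{\mathbf H^1}$, we shall prove that
$$\|\nabla\mathbf v\|_2\le5\|\mathcal A\mathbf v\|_{V'}+CR^{4+\alpha}\quad\text{for any }\mathbf v\in V. \tag{25}$$
By density, we may take $\mathbf v=\Lambda\mathbf w$ with $\mathbf w\in\mathcal V$, $\|\nabla\mathbf w\|_2=1$ and $\Lambda>0$.

Since all the fluxes vanish, $\mathbf g=\nabla^\perp\chi_0$ with $\|\chi_0\|_{H^2}\le CR$. Put $\chi=\zeta_s\chi_0$, with $s$ to be chosen. By (5), $\mathbf w\cdot\nabla\chi=-\zeta_s\,\mathbf g\cdot\nabla\psi$. From (3), we get
$$\begin{aligned}\langle\mathcal A\mathbf v,\mathbf v+\nabla^\perp\chi\rangle={}&\Lambda^2\Big(1+\int_\Omega(1-\zeta_s)\,\omega\,\mathbf g\cdot\nabla\psi\Big)\\&+\Lambda\int_\Omega\Big(\omega\Delta\chi+\big(\omega\mathbf g+(\operatorname{curl}\mathbf g)\mathbf w\big)\cdot\nabla\chi\Big).\end{aligned} \tag{26}$$

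Let $r=2+2\alpha/3$. The function $1-\zeta_s$ and its derivatives vanish unless $|\psi-c_i|<s$ for some $i$. By (4), the first integral in (26) is at most $CRs^{1/r}$ in absolute value. We choose $s=cR^{-r}$ so that this bound is at most $1/2$.

From (4) and (5), we also have
$$\|\Delta\chi\|_2\le CRs^{-3/2},\qquad\|\nabla\chi\|_r\le CRs^{1/r-1}.$$
Thus both $\|\Delta\chi\|_2$ and the absolute value of the second integral in (26) are at most $\ell=CR^{1+3r/2}=CR^{4+\alpha}$. We obtain
$$\tfrac12\Lambda^2-\ell\Lambda\le\|\mathcal A\mathbf v\|_{V'}(\Lambda+\ell).$$
So either $\Lambda\le4\ell$ or $\Lambda\le5\|\mathcal A\mathbf v\|_{V'}$, which proves (25).

For a weak solution, $\mathbf v=\mathbf u-\mathbf g$ satisfies
$$\|\mathcal A\mathbf v\|_{V'}\le C\big(\|\mathbf f\|_{\mathbf H^{-1}}+\|\mathbf g\|_{\mathbf H^1}+\|\mathbf g\|_{\mathbf H^1}^2\big),$$
with a constant independent of $\alpha$. If $\|\mathbf g\|_{\mathbf H^1}\le c$, testing with $\mathbf v$ gives $\|\nabla\mathbf v\|_2\le2\|\mathcal A\mathbf v\|_{V'}$. Otherwise, we use (25). In both cases (16) follows. $\square$

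Since Theorem 1 allows any force in $\mathbf H^{-1}(\Omega)$, a discretization error can be treated as part of the force. Let $V_h\subset V$ be finite dimensional, let $P_h$ be the $a$-orthogonal projection onto $V_h$, and put
$$\delta_h=\sup\{\|\boldsymbol\varphi-P_h\boldsymbol\varphi\|_4:\ \boldsymbol\varphi\in V,\ \|\nabla\boldsymbol\varphi\|_2=1\}.$$

**Corollary 1** *Under the assumptions of Theorem 1 a), suppose that $\delta_h\le c(1+\mathcal D/\nu)^{-2m-4}$, where $c$ depends only on $\Omega$. Then there exists $\mathbf u_h\in\mathbf g+V_h$ which satisfies (2) for any $\boldsymbol\varphi\in V_h$, and $\|\mathbf u_h\|_{\mathbf H^1(\Omega)}\le C\nu(1+\mathcal D/\nu)^{m+2}$.*

*Proof.* For $t\in[0,1]$, let $\mathbf u_h=\mathbf g+\mathbf v_h$ solve the discrete problem with $tb$ in place of $b$. Then $\mathbf U=t\mathbf u_h$ has trace $t\mathbf g$ and, for any $\boldsymbol\varphi\in V$,
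$$a(\mathbf U,\boldsymbol\varphi)+b(\mathbf U,\mathbf U,\boldsymbol\varphi)=t\langle\mathbf f,P_h\boldsymbol\varphi\rangle+t\,a(\mathbf g,\boldsymbol\varphi-P_h\boldsymbol\varphi)+b(\mathbf U,\mathbf U,\boldsymbol\varphi-P_h\boldsymbol\varphi).$$
If $\delta_h\|\mathbf u_h\|_{\mathbf H^1}^2\le1$, the right-hand side extends to a force of norm at most $C(1+\mathcal D)$ in $\mathbf H^{-1}(\Omega)$. Then (15) gives $\|\mathbf U\|_{\mathbf H^1}\le C(1+\mathcal D)^{m+1}$. Testing the discrete equation with $\mathbf v_h$, we get
$$\|\nabla\mathbf v_h\|_2\le C\mathcal D(1+\|\mathbf U\|_{\mathbf H^1})\le C_2(1+\mathcal D)^{m+2}.$$
Hence, for $c$ small, no solution lies on the sphere $\|\nabla\mathbf v_h\|_2=2C_2(1+\mathcal D)^{m+2}$, for any $t$. For $t=0$ the problem is linear, and its unique solution lies inside the sphere. The homotopy invariance of the Brouwer degree gives a solution for $t=1$. $\square$

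*Remark 1* 1) The same homotopy in $V$, together with the Leray-Schauder theorem, recovers the planar existence theorems of [10] and [11]. By the inf-sup condition, the pressure of mean zero satisfies $\|p\|_2\le C\nu^2(1+\mathcal D/\nu)^{2m+2}$. Hence, in the plane, the Navier-Stokes type problem (19)-(20) of [6] has a solution, without Hopf's condition, whenever its convex set of pressures contains the ball of this radius in $L^2_0(\Omega)$. We make no claim about uniqueness, or about the convergence of the Uzawa algorithm, for large data.

2) The exponent $m$ cannot in general be zero. In the annulus $1<r<2$, with $\nu=1$ and $\mathbf f=0$, the spiral flow
$$\mathbf u=\frac Fr\,\mathbf e_r+F\,\frac{r^{1+F}-r^{-1}}{2^{1+F}-2^{-1}}\,\mathbf e_\theta$$
has $\mathcal D\le CF$ and $\|\nabla\mathbf u\|_2\ge cF^{3/2}$ for large $F$. Thus $m\ge1/2$ for this domain. The exponent given by the proof of a) is very large, and we do not know whether it can be taken independent of $\Omega$. The proof uses the stream function throughout and does not apply to general three-dimensional flows.
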